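# No Fixed Regularizer Gives Logarithmic Regret. Implications of Preconditioned Stability for Online Portfolio Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well Follow-the-Regularized-Leader (FTRL) can perform in online portfolio selection with $d$ assets and $T$ rounds, over all convex regularizers fixed in advance. We start from the observation of Gonen and Shalev-Shwartz that stability is invariant to data preconditioning. They used it to choose a favourable coordinate system for the analysis. We use it to plant one unstable sample in many coordinate systems that barely interact. Our findings are: a) For fixed $d$, the best regret of FTRL is $\Theta(\log^d T)$. In particular, no regularizer achieves logarithmic regret, even with two assets. b) With $O_\epsilon(\log T)$ assets, every regularizer suffers regret $T^{1/2-\epsilon}$, and the standard log barrier suffers regret $T^{1-\epsilon}$. All three exponents are optimal. The best previous lower bound was $\Omega(2^d\log T\log\log T)$, and it applied only to the log barrier.

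## 1 Introduction

Online portfolio selection is the basic exp-concave problem with unbounded gradients. For large $T$ its minimax regret is of order $d\log T$ [3, 4, 13], but the classical optimal strategy must integrate over the simplex. The natural alternative is FTRL, which plays a regularized empirical risk minimizer (ERM). Van Erven, van der Hoeven, Kotłowski and Koolen [5] asked whether FTRL with the log barrier is optimal. Zimmert, Agarwal and Kale [15] showed that it is not, by proving a lower bound of $\Omega(2^d\log T\log\log T)$.

Two questions remained. What is the actual regret of the log barrier, for which the upper bounds are of order $\log^d T$ and $\sqrt{dT\log T}$? And would a better regularizer repair the algorithm?

Gonen and Shalev-Shwartz [6] observed that the stability of ERM in a generalized linear model does not depend on the coordinate system. The analysis may therefore precondition the data, even after seeing them. For a randomly ordered market, we show that this idea bounds the stability of round $t$ by $O(d/t)$. In an adversarial order, however, the right preconditioner moves with the leader. Invariance then works for the adversary, because a preconditioned copy of an unstable problem is equally unstable. This leads to the following principle:

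> *FTRL pays for instability anew in each coordinate system into which it can be driven, whatever the regularizer.*

The main work is to keep the curvature accumulated by one copy from stabilizing the others. We give two constructions that achieve this. Together they answer both questions, up to constants for fixed $d$ and up to a factor $T^{o(1)}$ for slowly growing $d$.

Section 2 sets up the problem, relates regret to stability and derives the upper bounds. Section 3 contains the two main theorems. Section 4 draws consequences, and Section 5 compares them with earlier work.

## 2 Preliminaries

### 2.1 Setup

Let $\mathcal W$ be the probability simplex in $\mathbb R^d$, where $d\ge2$. In round $t$ the learner holds a portfolio $w_{t-1}\in\mathcal W$, observes a return vector $x_t\in\mathbb R_+^d\setminus\{0\}$, and pays $\ell_t(w_{t-1})$. Here
$$
\ell_t(w)=-\log(x_t^\top w),\qquad L_t=\sum_{s\le t}\ell_s,\qquad 
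\mathrm{Reg}_t=\sum_{s\le t}\ell_s(w_{s-1})-\min_{\mathcal W}L_t .
$$
A *regularizer* is a function $R:\mathcal W\to\mathbb R\cup\{\infty\}$ with two properties.

**(A1)** $R$ is convex, lower semicontinuous, and finite at some point with positive coordinates.

**(A2)** $R$ does not depend on the returns. It may depend on $d$ and $T$.

We normalize $\min R=0$. No smoothness or symmetry is assumed. FTRL holds the *leader*
$$
w_t\in\arg\min_{\mathcal W}F_t,\qquad F_t=R+L_t,
$$
with ties broken by any deterministic rule. By (A1), $F_t(w_t)$ is finite.

Let $\mathcal R_T(R)$ be the supremum of $\mathrm{Reg}_T$ over all return sequences. Appending rounds with $x=(1,\dots,1)$ does not change the regret, so $\mathrm{Reg}_t\le\mathcal R_T(R)$ for all $t\le T$. In proving lower bounds we may assume that $\mathcal R_T(R)$ is finite.

**Example 1 (Log barrier).** For $\lambda>0$ let $R_\lambda(w)=-\lambda\sum_i\log(dw_i)$. The leader is unique and has positive coordinates. It satisfies
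$$
\sum_{s\le t}\frac{x_{s,i}}{x_s^\top w_t}+\frac{\lambda}{w_{t,i}}=t+\lambda d\qquad(i\in[d]). \tag{1}
$$
Indeed, the left side does not depend on $i$ by optimality, and averaging it with weights $w_{t,i}$ gives the right side.

### 2.2 Stability

We measure the *stability* of round $t$ by the cost of leaving out the last example:
$$
\Delta_t=F_t(w_{t-1})-F_t(w_t)\ \ge 0 .
$$
The following identity is standard (see, e.g., [12]). It is useful for lower bounds because all its terms are nonnegative.

**Lemma 1.** *Whenever the regret is finite,*
$$
\mathrm{Reg}_t=\sum_{s\le t}\Delta_s+R(w_t)+\big(L_t(w_t)-\min L_t\big). \tag{2}
$$

**Proof.** Sum the equalities $\ell_s(w_{s-1})=\Delta_s+F_s(w_s)-F_{s-1}(w_{s-1})$ and use $F_0(w_0)=0$. ∎

Let $\psi(y)=e^{-y}-1+y$. This function is convex and nonnegative, and it increases on $[0,\infty)$. It satisfies $\psi(y)\ge y^2/2$ for $y\le0$ and $\psi(y)\ge y^2/3$ for $0\le y\le1$.

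**Lemma 2.** *If $R(w)<\infty$, then*
$$
\sum_{s\le t}\Big(\frac{x_s^\top w}{x_s^\top w_t}-1\Big)\le R(w)-R(w_t). \tag{3}
$$
*If $F_t(w)<\infty$, then*
$$
F_t(w)-F_t(w_t)\ge\sum_{s\le t}\psi\big(\ell_s(w)-\ell_s(w_t)\big). \tag{4}
$$
*Finally, suppose that a loss $\ell$ occurs at least $n$ times in the first $t$ rounds, and that $\ell(w_t)-\ell(w_{t+k})\ge\theta$ for some $\theta\in(0,1]$. Then*
$$
\sum_{s=t+1}^{t+k}\Delta_s\ge\frac{n\theta^2}{3k}. \tag{5}
$$

**Proof.** For $h\in(0,1)$, optimality of $w_t$ and convexity of $R$ give
$$
0\le h\big(R(w)-R(w_t)\big)+L_t\big(w_t+h(w-w_t)\big)-L_t(w_t).
$$
Dividing by $h$ and letting $h\to0$ gives (3). Adding $L_t(w)-L_t(w_t)$ to both sides of (3) gives (4).

For $s>t$, (4) implies $\Delta_s\ge n\psi(\ell(w_{s-1})-\ell(w_s))$. By Jensen's inequality, the sum in (5) is at least $nk\,\psi(\theta/k)\ge n\theta^2/(3k)$. ∎

The next lemma removes the regularizer from the picture. It shows that any regularizer with small regret produces an approximate ERM.

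**Lemma 3.** *Suppose that $\mathcal R_T(R)\le\rho\le T$. Then for every return sequence and every $t\le T$,*
$$
L_t(w_t)\le\min L_t+\rho
\qquad\text{and}\qquad
\max_{i\in[d]}\sum_{s\le t}\frac{x_{s,i}}{x_s^\top w_t}\le t+5\rho .
$$

**Proof.** The first claim follows from (2). The same identity shows that $R\le\rho$ at every leader of every sequence of length at most $T$.

Fix $i$ and run FTRL on the constant sequence $e_i,\dots,e_i$. The best portfolio has zero loss, so some leader $u$ of this run has $-\log u_i\le\rho/T$. Now apply (3) to the given sequence with $w=u$. Since $x_s^\top u\ge x_{s,i}u_i$ and $R(u)\le\rho$,
$$
\sum_{s\le t}\frac{x_{s,i}}{x_s^\top w_t}\le(t+\rho)e^{\rho/T}\le(t+\rho)\Big(1+\frac{2\rho}T\Big)\le t+5\rho. \qquad ∎
$$

#### 2.2.1 Stability of the Log Barrier

The invariance principle of [6] takes the following form here. Let $P$ be an invertible matrix. Replace every $x_s$ by $P^\top x_s$, the domain by $P^{-1}\mathcal W$, and $R$ by $R(P\,\cdot)$. The predictions $x_s^\top w$ are unchanged, hence so is $\Delta_t$. The matrix $P$ enters only the analysis, so it may depend on the data and on $t$.

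For the log barrier we whiten the Hessian at the leader. Define
$$
g_{s,t}=\frac{x_s}{x_s^\top w_t},\qquad 
H_t=\sum_{s\le t}g_{s,t}g_{s,t}^\top+\lambda\,\mathrm{diag}(w_t)^{-2},\qquad 
\pi_t=g_{t,t}^\top H_t^{-1}g_{t,t}.
$$

**Lemma 4.** *For $R=R_\lambda$ with $\lambda\ge1$, we have $\Delta_t\le12\pi_t$. Consequently,*
$$
\mathrm{Reg}_T\le1+\lambda d\log(T+1)+12\sum_{t\le T}\pi_t .
$$

**Proof.** Regard the barrier as $d$ extra rounds $e_1,\dots,e_d$, each of weight $\lambda$. Let $\sum'$ be the weighted sum over these rounds and the rounds $s<t$. Put $v=w_t-w_{t-1}$, $r_s=x_s^\top w_t/x_s^\top w_{t-1}$ and $y=1-1/r_t$.

The derivatives along $v$ of $F_{t-1}$ at $w_{t-1}$ and of $F_t$ at $w_t$ vanish. That is, $\sum'(r_s-1)=0$ and $\sum'(1-1/r_s)=-y$. Subtracting,
$$
{\sum}'\,(r_s-2+1/r_s)=y .
$$
Each summand is nonnegative, so $y\in[0,1)$ and the ratios of the extra rounds lie in $[1/3,3]$. Every $r_s$ is a convex combination of these ratios and lies in the same interval. Since $(1-1/r)^2=(r-2+1/r)/r$, we get $v^\top H_tv\le3y+y^2\le4y$.

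Precondition by $H_t^{-1/2}$. Then $g_{t,t}$ has norm $\sqrt{\pi_t}$, the step $v$ has norm at most $2\sqrt y$, and their inner product is $y$. Hence $y\le4\pi_t$. Since $w_{t-1}$ minimizes $F_{t-1}$,
$$
\Delta_t\le\log r_t\le r_ty\le12\pi_t .
$$
Finally, let $w^\star$ minimize $L_T$ and put $u=(Tw^\star+\mathbf 1/d)/(T+1)$. The last two terms of (2) sum to at most $F_T(u)-L_T(w^\star)\le\lambda d\log(T+1)+1$. ∎

Bounds of the types (b) and (c) below go back to [5]. We include them to show that our lower bounds are tight.

**Corollary 1.**

*(a) If any $T$ return vectors arrive in uniformly random order, then $R_1$ has expected regret $O(d\log(T+1))$.*

*(b) For $\lambda\ge1$, $\ \mathcal R_T(R_\lambda)\le1+\lambda d\log(T+1)+12T/\lambda$.*

*(c) $\mathcal R_T(R_1)\le100\,d^3\,(1+\log(T+d))^d$.*

**Proof.** (a) The unordered first $t$ rounds determine $w_t$ and $H_t$. Also $\sum_{s\le t}g_{s,t}^\top H_t^{-1}g_{s,t}\le d$. Hence $\mathbb E\pi_t\le d/t$.

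(b) The vector $\mathrm{diag}(w_t)g_{t,t}$ lies in the simplex, so $\pi_t\le1/\lambda$.

(c) Group the rounds by the vector $k$ with $k_i=\lfloor\log(1/w_{t,i})\rfloor$. By (1), every coordinate of $w_t$ is at least $1/(T+d)$, and some coordinate is at least $1/d$. So there are at most $d^2(1+\log(T+d))^{d-1}$ groups.

Within one group, use the single preconditioner $P=\mathrm{diag}(e^{-k_i})$. The vectors $v_s=Pg_{s,s}/e$ have norm at most $1$. For $s,t$ in the group we have $x_s^\top w_t\le e\,x_s^\top w_s$. Therefore $PH_tP\succeq A_t:=I+\sum_{s\le t}v_sv_s^\top$, where the sum is over the group. It follows that
$$
\pi_t\le e^2v_t^\top A_t^{-1}v_t\le e^2\log\frac{\det A_t}{\det(A_t-v_tv_t^\top)} .
$$
Over the group, these bounds telescope to at most $e^2d\log(T+1)$. Now apply Lemma 4. ∎

The proof of (c) pays $d\log T$ for each diagonal preconditioner and ignores all the curvature gathered under the others. We show next that this apparent waste is unavoidable.

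## 3 Preconditioned Instability

Our main results are the following.

**Theorem 1.** *Let $d\ge2$ and $T\ge2^{100d}$. Every regularizer satisfies*
$$
\mathcal R_T(R)\ge\Big(\frac{\log T}{2^{22}\,d}\Big)^{d}.
$$

**Theorem 2.** *For every $\epsilon\in(0,1/2)$ there is a constant $C_\epsilon$ such that the following holds for $T\ge C_\epsilon$ and $d\ge C_\epsilon\log T$.*

*(a) Every regularizer satisfies $\mathcal R_T(R)\ge T^{1/2-\epsilon}$.*

*(b) If $\lambda>0$ and $T/\lceil\lambda d\rceil\ge C_\epsilon$, then $\mathcal R_T(R_\lambda)\ge\big(T/\lceil\lambda d\rceil\big)^{1-\epsilon}$.*

We have not optimized the constants.

### 3.1 A Lattice of Preconditioners

Identify a portfolio with its first $d-1$ coordinates $z$. For $a\in[-1,\infty)^{d-1}$, the return vector $(1+a_1,\dots,1+a_{d-1},1)$ has loss $-\log(1+a^\top z)$. We refer to this round as $a$.

Fix integers $b,\Lambda\ge1$ and set
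$$
Q=2^{db},\qquad M=\Lambda Q^6,\qquad\beta=\frac1{16MQ^2},\qquad N=\frac{4MQ}\beta=64M^2Q^3 .
$$
For $j\in[b]^{d-1}$ and $\sigma\in[b]$, define a *target* $z^j$, a *probe* $a^j$ and a multiplicity $n_{\sigma,j}$ by
$$
z^j_i=\beta\,2^{-dj_i},\qquad a^j_i=1/z^j_i,\qquad 
n_{\sigma,j}=\Lambda\,2^\sigma\,4^{\,db-dj_1+\sum_ij_i}.
$$
Each pair $(z^j,a^j)$ is a diagonally preconditioned copy of $(\mathbf 1,\mathbf 1)$. The multiplicities are tilted so that the copies barely interfere. The common scale $\beta$ does not affect the probes' predictions at the targets. We are therefore free to make it so small that all other rounds are nearly linear.

The sequence consists of sweeps $\sigma=1,\dots,b$. Each sweep visits every $j$ once, in any order. The visit $(\sigma,j)$ has three steps:

1. Play the probe $a^j$ for $n_{\sigma,j}$ rounds.
2. Play $N$ *steering* rounds with $\|a\|_\infty\le1$, after which the unregularized cumulative loss has zero gradient at $z^j$.
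3. Play the probe $a^j$ for another $n_{\sigma,j}$ rounds.

Steering the leader between targets is an idea from [15]. Here we steer the unregularized minimizer, so the sequence does not depend on $R$.

**Lemma 5.** *Step 2 is always possible, and the sequence has at most $65\Lambda^2Q^{16}$ rounds.*

**Proof.** There are $b^d\le Q$ visits. Each has $2n_{\sigma,j}\le2^{b+1}\Lambda Q^4\le\Lambda Q^5$ probe rounds. So there are at most $M$ probe rounds and at most $QN=64M^2Q^4$ steering rounds. This gives the length.

Let $z$ be the current target, and let $g$ be the gradient at $z$ of the cumulative loss just before step 2. Suppose that $\|g\|_\infty\le N/2$. Since $\|z\|_1\le d\beta\le1/2$, the vector
$$
a=\frac{g}{N-g^\top z}
$$
satisfies $\|a\|_\infty\le1$. Its $N$ copies have total gradient $-Na/(1+a^\top z)=-g$ at $z$, as required.

We prove $\|g\|_\infty\le N/2$ by induction on the visits. At any target, each partial derivative of a probe loss lies in $[-Q/\beta,0]$. As $MQ/\beta=N/4$, this settles the first visit.

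For a later visit, let $z^-$ be the previous target. The cumulative loss at the end of the previous steering step has zero gradient at $z^-$. Subtract this gradient from $g$, round by round. In each coordinate, the probes contribute at most $N/4$ in absolute value. Each earlier steering round contributes at most
$$
\Big|\frac1{1+a^\top z}-\frac1{1+a^\top z^-}\Big|\le4d\beta .
$$
Together the steering rounds contribute at most $4d\beta QN=dN/(4MQ)\le N/4$. ∎

**Lemma 6.** *Let $\gamma=2^{-6d}$. Suppose that the sequence has at most $T$ rounds, that $\mathcal R_T(R)\le\rho\le T$, and that $\Lambda\ge32\rho/\gamma^2$. Then step 3 of every visit contributes at least $\gamma^2/12$ to $\sum_s\Delta_s$.*

**Proof.** Fix a visit $(\sigma,j)$. Write $z=z^j$ and $n=n_{\sigma,j}$, and note that $n\ge\Lambda$. Let $\ell$ be the loss of $a^j$, and let $t$ be the last round of step 2. By convexity, $z$ minimizes $L_t$.

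*The past has little curvature in one direction.* Precondition by $P=\mathrm{diag}(z)$. The target becomes $\mathbf 1$, and round $s$ becomes $\tilde a_s=Pa_s$. Put
$$
q_s=\frac{\tilde a_{s,1}}{1+\tilde a_s^\top\mathbf 1}.
$$
The gradient of $L_t$ vanishes at the target, so $\sum_{s\le t}q_s=0$. We claim that
$$
\sum_{s\le t}q_s^2\le5n\,(4/3)^d. \tag{6}
$$
A steering round has $|q_s|\le2\beta$. All such rounds together contribute at most $4\beta^2QN=1$.

For a probe $a^{j'}$, let $\delta_i=j'_i-j_i$ for $i<d$, let $\delta_d=0$, and let $\delta_*=\max_{i\le d}\delta_i$. The preconditioned coordinates of this probe are $2^{d\delta_i}$, so its value $q$ satisfies $0\le q\le2^{d(\delta_1-\delta_*)}$. The probe has occurred at most $2\sum_{\sigma'\le\sigma}n_{\sigma',j'}\le4n_{\sigma,j'}$ times. Its contribution to (6) is thus at most
$$
4n\cdot4^{\sum_i\delta_i-d\delta_1}\cdot4^{d(\delta_1-\delta_*)}=4n\prod_{i=1}^d4^{-(\delta_*-\delta_i)} .
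$$
The map $j'\mapsto(\delta_*-\delta_i)_{i\le d}\in\mathbb Z_{\ge0}^d$ is injective, because the last coordinate of the image is $\delta_*$. Summing over $j'$ gives at most $4n(4/3)^d$. This proves (6).

*Step 3 moves the minimizer.* Let $h=(3/4)^d/(20d)$ and $z'=z+hz_1e_1$, which is a feasible portfolio. Since $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$,
$$
L_t(z')-L_t(z)=-\sum_{s\le t}\log(1+hq_s)\le5n(4/3)^dh^2 .
$$
Also $\ell(z')-\ell(z)=-\log(1+h/d)\le-h/(2d)$. As $L_{t+n}=L_t+n\ell$, we obtain
$$
L_{t+n}(z')-L_{t+n}(z)\le-\frac{n(3/4)^d}{80d^2}\le-n\gamma , \tag{7}
$$
where we used $d^2\le3^d$ and $80\le16^d$.

*The leader must follow.* By Lemma 3 and (7),
$$
L_t(w_{t+n})+n\ell(w_{t+n})\le L_t(z)+n\ell(z)-n\gamma+\rho .
$$
Since $z$ minimizes $L_t$ and $\rho/n\le\gamma/4$, it follows that $\ell(w_{t+n})\le\ell(z)-3\gamma/4$.

Next apply (4) with the zero regularizer, for which $z$ is a leader. Together with Lemma 3, this gives
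$$
n\,\psi\big(\ell(w_t)-\ell(z)\big)\le L_t(w_t)-L_t(z)\le\rho .
$$
Hence $\ell(w_t)\ge\ell(z)-\sqrt{2\rho/n}\ge\ell(z)-\gamma/4$.

So $\ell(w_t)-\ell(w_{t+n})\ge\gamma/2$. By step 1, the loss $\ell$ occurs at least $n$ times by round $t$. Inequality (5) with $k=n$ completes the proof. ∎

**Proof (of Theorem 1).** Let
$$
b=\Big\lfloor\frac{\log_2T}{100d}\Big\rfloor\ge1,\qquad\rho=T^{1/4},\qquad\Lambda=\lceil32\rho/\gamma^2\rceil\le33\cdot2^{12d}\rho .
$$
We show that $\mathcal R_T(R)\ge(b/2^{14})^d$. This suffices, since $b\ge(\log T)/(200d)$.

If $\mathcal R_T(R)>\rho$, the claim holds because $b^d\le2^{bd}\le T^{1/100}$. Suppose that $\mathcal R_T(R)\le\rho$. By Lemma 5, the length of the sequence is at most
$$
65\cdot33^2\cdot2^{24d+16db}\sqrt T\le2^{50db}\sqrt T\le T .
$$
There are $b^d$ visits, so Lemmas 1 and 6 give $\mathcal R_T(R)\ge b^d\gamma^2/12\ge(b/2^{14})^d$. ∎

### 3.2 Reusing Assets without Steering

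In the lattice, almost all rounds are spent on steering. Theorem 2 needs a far more economical construction.

Repeating a round supported on assets that have never paid off creates a constant amount of instability. We will make used assets behave as if they were new, so that they can be used again. Every round gets a small return on some assets of higher level. Once those assets acquire weight, they dominate that round's payoff, and the round loses its hold on the original asset.

**Lemma 7.** *Let $b\ge2$ and $K,n\ge1$ be integers. Put $D=\lceil5+4\log b\rceil$ and $G=6Db$, and assume that $bK\le d$ and $16nG^K\le T$. Suppose that, on every sequence, the leaders of $R$ satisfy*
$$
\max_{i\in[d]}\sum_{s\le t}\frac{x_{s,i}}{x_s^\top w_t}\le t+n\qquad(t\le T). \tag{8}
$$
*Then $\mathcal R_T(R)\ge(b^K-1)/100$.*

**Proof.** *The sequence.* Label $bK$ of the assets by pairs $(l,j)$ with $0\le l<K$ and $j\in[b]$. The other assets always return zero.

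A *node of level $l$* is a tuple $u=(j_{K-1},\dots,j_l)$ with entries in $[b]$. Its children are obtained by appending $j_{l-1}$. The $b^K$ nodes of level $0$ are the *leaves*. To the node $u$ we assign the return vector
$$
x_u=e_{(l,j_l)}+\frac1b\sum_{k=1}^{K-1-l}6^{-k}\sum_{j\ge j_{l+k}}e_{(l+k,\,j)} .
$$
Traverse the nodes in post-order: sibling subtrees, including those of the top level, come in increasing order, and each node comes right after its descendants. At a node $u$ of level $l$, play $x_u$ for $\mu_l=16nG^l$ consecutive rounds. The total length is
$$
\sum_{l<K}b^{K-l}\mu_l=16nG^K\sum_{k=1}^K(b/G)^k\le T .
$$

*Rescaling the leader.* Fix a leaf $J=(J_{K-1},\dots,J_0)$. Let $t$ be the time at which $x_J$ has been played $c$ times, where $1\le c\le16n$. Precondition by the scalar $t+n$, setting
$$
m=(t+n)w_t,\qquad f_i=\sum_{s\le t}\frac{x_{s,i}}{x_s^\top m}.
$$
By (8) and the identity $\sum_im_if_i=t$,
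$$
f_i\le1\ \text{ for all } i,\qquad\sum_im_i(1-f_i)=n. \tag{9}
$$
Call a node *finished* if it precedes $J$ in the traversal. Call an asset $(l,j)$ *fresh* if $j\ge J_l$. We claim that the finished nodes contribute at most $1/2$ to $f_i$ for every fresh asset $i$.

*Proof of the claim.* Let $u=(j_{K-1},\dots,j_l)$ be finished, and put $\nu_u=\mu_l/(x_u^\top m)$. The node contributes $\nu_ux_{u,i}$ to $f_i$. Taking $i=(l,j_l)$ in (9) gives
$$
\nu_u\le1,\qquad\text{that is,}\qquad x_u^\top m\ge\mu_l. \tag{10}
$$
The ancestors of $J$ are not finished. So there is a highest level $h\ge l$ at which $u$ differs from $J$, and $j_h<J_h$. Write $k=h-l$ and $a=J_h-j_h\in[b]$.

Suppose that $k\ge1$. The $a$ nodes $v_j=(J_{K-1},\dots,J_{h+1},j)$ with $j_h\le j<J_h$ are all finished, and coordinatewise
$$
x_u\ge\frac{6^{-k}}b\sum_{j=j_h}^{J_h-1}x_{v_j}.
$$
At levels up to $h$ this is immediate from the definition. At a level $h+k'$ with $k'\ge1$, both sides are supported on $j\ge J_{h+k'}$. There the left side equals $6^{-k-k'}/b$ and the right side equals $a\,6^{-k-k'}/b^2$.

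Applying (10) to each $v_j$ gives $x_u^\top m\ge a\,6^{-k}G^k\mu_l/b$. Hence
$$
\nu_u\le\frac{b}{a\,(Db)^k}.
$$
For given $l,j_l,k$ and $a$ there are at most $b^{k-1}$ such nodes. For each asset $(l,j)$, the finished nodes of level $l$ with $j_l=j$ and $k\ge1$ therefore satisfy
$$
\sum_u\nu_u\le\sum_{k\ge1}\sum_{a=1}^b\frac1{aD^k}\le\frac{1+\log b}{D-1}\le\frac14. \tag{11}
$$
The remaining finished nodes of level $l$ have $k=0$. There is one for each $j_l<J_l$. By (10) and (11), the sum of $\nu_u$ over all finished nodes of any one level is at most $5b/4$.

Now let $i=(l,j)$ be fresh. We bound the contributions to $f_i$ by level.

- Nodes of level above $l$ contribute nothing.
- Finished nodes of level $l$ contribute at most $1/4$. This follows from (11), since those with $k=0$ have $j_l<J_l\le j$.
- Finished nodes of level $l-k'$ contribute at most $(6^{-k'}/b)(5b/4)$. The sum over $k'\ge1$ is at most $1/4$.

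This proves the claim.

*Every leaf is unstable.* Let $S$ be the set of fresh assets. The vector $x_J$ is supported on $S$, and its entries are at most $1$. Its $c$ copies contribute exactly $c$ to $\sum_{i\in S}m_if_i$. By (9) and the claim,
$$
n\ge\sum_{i\in S}m_i(1-f_i)\ge\frac12\sum_{i\in S}m_i-c\ge\frac12x_J^\top m-c .
$$
Also, $f_{(0,J_0)}\le1$ gives $x_J^\top m\ge c$. Thus
$$
\frac c{t+n}\le x_J^\top w_t\le\frac{2(n+c)}{t+n}. \tag{12}
$$
Suppose that $J$ is not the first leaf, and let $t$ be the time at which $c=n$. Then $t\ge16n$. Using (12) with $c=16n$ and with $c=n$,
$$
x_J^\top w_{t+15n}\ge\frac{16n}{t+16n}\ge\frac{8n}{t+n}\ge2\,x_J^\top w_t .
$$
By (5) with $\theta=\log2$ and $k=15n$, this leaf contributes at least $(\log2)^2/45>1/100$ to $\sum_s\Delta_s$. Summing over the leaves and applying Lemma 1 finishes the proof. ∎

Each level multiplies the number of unstable leaves by $b$, while it multiplies the length by only $G=O(b\log b)$. This is what yields the optimal exponent.

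**Proof (of Theorem 2).** Choose $b=b(\epsilon)$ so that $G\le b^{1+\epsilon}$. Suppose that (8) holds for an integer $n\ge1$. Put
$$
\tau=T/n,\qquad K=\Big\lfloor\frac{\log(\tau/16)}{\log G}\Big\rfloor .
$$
If $C_\epsilon\ge b$, then $bK\le b\log T\le d$. Once $\tau$ exceeds a constant depending on $\epsilon$, we have $K\ge1$, and Lemma 7 gives
$$
\mathcal R_T(R)\ge\frac1{100}\Big[\Big(\frac\tau{16G}\Big)^{1/(1+\epsilon)}-1\Big]\ge\tau^{1-\epsilon}.
$$
For the log barrier, (1) gives (8) with $n=\lceil\lambda d\rceil$. This proves (b).

For (a), we may assume that $\mathcal R_T(R)\le\sqrt T$. Lemma 3 then gives (8) with $n=\lceil5\sqrt T\rceil$. Hence $\mathcal R_T(R)\ge(\sqrt T/6)^{1-\epsilon}\ge T^{1/2-\epsilon}$ for large $T$. ∎

## 4 Some Implications

### 4.1 The Best Regularizer

Combining the two theorems with Corollary 1 gives matching bounds.

**Corollary 2.** *As $T\to\infty$:*

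*(a) For fixed $d\ge2$, both $\inf_R\mathcal R_T(R)$ and $\mathcal R_T(R_1)$ are $\Theta(\log^dT)$.*

*(b) If $d/\log T\to\infty$ and $d=T^{o(1)}$, then $\inf_R\mathcal R_T(R)=T^{1/2+o(1)}$. Moreover, for fixed $\alpha\in[0,1/2]$ and $\lambda=T^\alpha$, we have $\mathcal R_T(R_\lambda)=T^{1-\alpha+o(1)}$.*

In both regimes a suitably weighted log barrier is thus essentially the best regularizer. For a concrete case, take $d=\lceil\log^2T\rceil$. The minimax regret is $O(\log^3T)$, and so is the expected regret of $R_1$ on any market presented in random order. Yet some market has an ordering on which $R_1$ suffers regret $T^{1-o(1)}$.

### 4.2 Learning-Rate Schedules

The usual schedules, such as $\lambda_t=t^\alpha$, do not help.

**Corollary 3.** *Let $w_t$ minimize $\lambda_tR+L_t$, where $(\lambda_t)$ is a fixed positive monotone sequence. Suppose that $\lambda_T$ and $\lambda_{2T}$ differ by a factor of at most $\kappa$. Then the worst-case regret over $2T$ rounds obeys the bounds of Theorems 1 and 2(a), divided by $\kappa^2$.*

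**Proof.** Let $\rho$ be this regret. Play $x=\mathbf 1$ for $T$ rounds and restart the clock. With $F_t=\lambda_tR+L_t$, the proof of Lemma 1 gives
$$
\sum_{s\le t}\Delta_s+\lambda_tR(w_t)+L_t(w_t)-\min L_t\le A_t:=\rho+\sum_{s\le t}(\lambda_s-\lambda_{s-1})_+R(w_{s-1}).
$$
In particular $\lambda_{t-1}R(w_{t-1})\le A_{t-1}$. Hence $A_t\le A_{t-1}\max\{1,\lambda_t/\lambda_{t-1}\}$, and so $A_t\le\kappa\rho$.

It follows that $\lambda_tR(u)\le\kappa^2\rho$ for every $t$ and every leader $u$ after the restart. So the bound on $\sum_s\Delta_s$ and Lemma 3 hold with $\kappa^2\rho$ in place of $\mathcal R_T(R)$. Lemma 2 holds with $\lambda_tR$ in place of $R$. The proofs of Theorems 1 and 2(a) use nothing else. ∎

### 4.3 Mixtures and Quantum States

Sequential prediction with a mixture of known distributions $p_1,\dots,p_d$ is portfolio selection with $x_{t,i}=p_i(y_t)$. The proof of Theorem 2(a) uses a finite set of return vectors that does not depend on $R$. Take these vectors as symbols, set $p_i(x)=\eta x_i$ for a small $\eta>0$, and put the remaining mass on one extra symbol.

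In this one model, the plug-in maximum a posteriori predictor has worst-case regret at least $T^{1/2-\epsilon}$ under every upper semicontinuous log-concave prior density. The Bayesian predictor with the uniform prior has regret at most $(d-1)\log(T+1)$ [4].

Theorems 1 and 2(a) also apply to online learning of quantum states with the logarithmic loss [15]. Let $R$ be a closed convex regularizer on $d\times d$ density matrices, finite at some positive definite matrix. When the observations are diagonal, the diagonal of the leader is a portfolio leader for the regularizer $w\mapsto\min\{R(X):\mathrm{diag}(X)=w\}$. This regularizer satisfies (A1–2), and the two regrets coincide.

## 5 Related Work

### 5.1 FTRL with the Log Barrier

Agarwal and Hazan [1] proved logarithmic regret for the log barrier when returns are bounded away from zero. The problem posed in [5] was to dispense with such assumptions.

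The work closest to ours is [15], which first refuted optimality of the log barrier. Its bound $\Omega(2^d\log T\log\log T)$ holds once $T$ exceeds a polynomial in $2^d$. It therefore already gives regret polynomial in $T$, with a small exponent, when $d$ is of order $\log T$. We owe to that work the idea of steering between portfolios at which earlier rounds supply little curvature.

Theorem 1 raises the dependence on $T$ from $\log T\log\log T$ to the optimal $\log^dT$. Theorem 2 identifies the optimal polynomial exponents. To our knowledge, these are also the first superlogarithmic lower bounds for this problem that hold for every convex regularizer. We do not determine the dependence on $d$ of the constant in Corollary 2(a), or the factor $T^{o(1)}$ in Corollary 2(b).

### 5.2 Data-Dependent Regularization

Soft-Bayes [14] has regret $\tilde O(\sqrt{dT})$ and takes linear time per round. By Theorem 2, no fixed regularizer improves on its exponent of $T$ with a bound polynomial in $d$.

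The efficient methods with polylogarithmic regret in [10, 11, 15] adapt their regularization to the data. Jézéquel, Ostrovskii and Gaillard [8] attain regret $O(d\log(T+d))$ by adding a multiple of $\log\det\nabla^2F_t(w)$ to the log-barrier objective. This term depends on the data through the same matrix that serves as the preconditioner in Lemma 4. Our results show that no fixed convex function can replace it.

### 5.3 Stability and Exp-concavity

Stability analysis of regularized ERM goes back to [2]. For exp-concave losses, Koren and Levy [9] derived rates of order $d/n$ from average stability. Gonen and Shalev-Shwartz [6] explained such rates through invariance to preconditioning, for Lipschitz generalized linear models. Lemma 4 and Corollary 1(a) follow their route. The determinant argument in Corollary 1(c) is that of [7].

The message of [6] is that statistical learning needs no regularizer to compensate for ill-conditioning, since the analysis can do the preconditioning. In adversarial portfolio selection the analysis needs many preconditioners, and no fixed regularizer avoids paying for them.
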